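# On weak convergence and Wasserstein sensitivity in chance constrained programming

Claude

*Autonomous unpublished manuscript*

Abstract:

For programs with one joint chance constraint we characterize local lower semicontinuity of the constraint set under weak convergence, at an arbitrary distribution. For constraints solvable for a random right-hand side, under density bounds and regularity in the probability level, we find the order of change of the (local) optimal value over a Wasserstein ball of radius $\varepsilon$. It depends on the direction of the change. For nondegenerate problems with normal data, in the two classical linear models and the 1-Wasserstein distance, the largest fall has order $\varepsilon^{1/2}$ and the largest rise has order $\varepsilon^{(2k+2)/(3k+4)}$, with an explicit index $k\in[0,\infty]$.

We study the program

$$\min\{f(x):\ x\in\mathbb R^m,\ \mu(\{z\in\mathbb R^s:\ x\in X(z)\})\ge p_o\}, \tag{1}$$

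where $f$ is continuous, the multifunction $X$ has a closed graph, $0<p_o<1$, and $\mu$ is a Borel probability measure. For the quantitative results we write $z=(\eta,\zeta)\in\mathbb R^r\times\mathbb R^{s-r}$ and take

$$X(z)=\{x\in X_o:\ \eta_i\le a_i(x,\zeta),\ i=1,\dots,r\} \tag{2}$$

with $X_o$ closed and the $a_i$ continuous. This covers random right-hand sides and, after a linear substitution, the model of van de Panne and Popp [12].

Römisch and Schultz [14] proved that (1) is stable with respect to a discrepancy adapted to $X$ if the constraint set depends regularly on $p_o$. Their approach was developed further in [15],[13],[8]. They also showed that stability under weak convergence may fail under the same hypotheses. The difficulty of finding conditions for weak stability had been stressed by Kall [9]. The usual sufficient conditions require boundaries of probability zero ([16],[9],[14]).

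Weak perturbations have since returned in the form of Wasserstein robust programs [17],[2],[3]. For smooth expectation functionals the sensitivity with respect to the radius is known [1]. For chance constraints with bounded densities, comparison with the discrepancy gives the Hölder exponent $q/(q+1)$ in the $q$-Wasserstein distance. This is the correct exponent for the probability of a fixed regular event (cf. [18]).

Here we ask exactly when (1) is weakly stable, and at what rate. Theorem 3 answers the first question, provided some outcome $z$ makes all decisions under consideration infeasible. The criterion involves randomized decisions, although (1) does not, and Example 4 shows that these cannot be replaced by deterministic ones.

Our main result is Theorem 6. It concerns model (2) under Lipschitz, density and regularity hypotheses (H1)–(H3). The largest fall of the optimal value always has order $\varepsilon^{q/(q+1)}$. The largest rise is governed by a modulus of the set of nearly optimal decisions. We express this modulus through coverings by planks for random right-hand sides (Corollary 7). For transversal random coefficients and $q\ge2$ we express it, up to a logarithm, through coverings by balls (Corollary 8). At nondegenerate solutions we obtain the exact exponents (Theorem 9, Corollary 10). Unless the index $k$ vanishes, they exceed $q/(q+1)$, and randomization then removes all but a vanishing fraction of the price of Wasserstein robustness.

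That randomization can help under ambiguity is known from Delage, Kuhn and Wiesemann [4]. To our knowledge the criterion, the change of order and the exponents are new. We determine orders only, not leading constants.

We now fix the notation. Put $X^-(x):=\{z: x\in X(z)\}$, $g_\nu(x):=\nu(X^-(x))$ and $C_p(\nu):=\{x: g_\nu(x)\ge p\}$. For a fixed bounded open set $V$ let

$$\varphi(\nu,p):=\inf\{f(x): x\in C_p(\nu)\cap\operatorname{cl}V\},\qquad \varphi(\nu):=\varphi(\nu,p_o),$$

and let $\psi(\nu)$ be the set of minimizers at level $p_o$. As in [14] we assume $\emptyset\ne\psi(\mu)\subset V$. The Portmanteau theorem, applied to $\delta_{x_n}\otimes\nu_n$ and the graph of $X$, shows that $g_\nu(x)$ is jointly upper semicontinuous (usc) in $x$ and $\nu$ for the weak topology.

For $1\le q<\infty$ let $W_q$ be the Wasserstein distance, and let

$$d_q(\mu,\nu):=\inf\{(E\min\{1,|Z-Z'|\}^q)^{1/q}:\ Z\sim\mu,\ Z'\sim\nu\}.$$

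The metric $d_q$ generates the weak topology, and $d_q\le W_q$. By $\mathcal U_\varepsilon$ we denote the closed ball of radius $\varepsilon$ about $\mu$ in either distance. Our results hold for both choices, since upper estimates are proved for $d_q$ and lower estimates for $W_q$. We compare

$$\Delta^+(\varepsilon):=\sup_{\nu\in\mathcal U_\varepsilon}\varphi(\nu)-\varphi(\mu),\qquad \Delta^-(\varepsilon):=\varphi(\mu)-\inf_{\nu\in\mathcal U_\varepsilon}\varphi(\nu),$$

$$\Delta^{\rm rob}(\varepsilon):=\inf\{f(x): x\in\operatorname{cl}V,\ g_\nu(x)\ge p_o\text{ for all }\nu\in\mathcal U_\varepsilon\}-\varphi(\mu).$$

A randomized decision is a probability measure $\pi$ on $\mathbb R^m$. We put $u_\pi(z):=\pi(X(z))$ and denote by $\underline u_\pi$ the largest lower semicontinuous (lsc) minorant of $u_\pi$. The letters $c,C$ denote positive constants depending only on the problem and on $q$, and $\asymp$ means equality up to such factors for small arguments.

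We begin with a direct application of the minimax theorem.

<u>Proposition 1:</u>

Let $K\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal U$ be a nonempty convex set of distributions. Then $C_{p_o}(\nu)\cap K\ne\emptyset$ for all $\nu\in\mathcal U$ if and only if some randomized decision $\pi$ on $K$ satisfies $\int u_\pi\,d\nu\ge p_o$ for all $\nu\in\mathcal U$.

<u>Proof:</u>

The function $\int u_\pi\,d\nu=\int g_\nu\,d\pi$ is affine in each argument. It is usc in $\pi$ on the weakly compact set of probability measures on $K$. By Fan's minimax theorem [5],

$$\max_\pi\inf_{\nu\in\mathcal U}\int u_\pi\,d\nu=\inf_{\nu\in\mathcal U}\max_{x\in K}g_\nu(x).\qquad\square$$

<u>Remark 2:</u>

Take $K=\{x\in\operatorname{cl}V: f(x)\le t\}$ and $\mathcal U=\mathcal U_\varepsilon$. It follows that $\Delta^+(\varepsilon)$ is the price of robustness for randomized decisions, as $\Delta^{\rm rob}(\varepsilon)$ is for deterministic ones. The cost bound holds for every realization of the decision. The probability in the constraint is taken jointly over independent $x$ and $z$.

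<u>Theorem 3:</u>

Let $S\subset\mathbb R^m$ be nonempty and compact, and let $X(z^*)\cap S=\emptyset$ for some $z^*$. Then the following are equivalent.

(a) Every neighbourhood of $S$ meets $C_{p_o}(\nu)$ for all $\nu$ in some weak neighbourhood of $\mu$.

(b) Every neighbourhood of $S$ carries a randomized decision $\pi$ with $\int\underline u_\pi\,d\mu>p_o$.

If $X$ has a convex graph or the form (2), they are also equivalent to:

(c) Every neighbourhood of $S$ contains a point $x$ with $\mu(\operatorname{int}X^-(x))>p_o$.

For $S=\psi(\mu)$, condition (a) holds if and only if $\varphi$ is weakly continuous at $\mu$. In that case $\psi$ is weakly usc at $\mu$.

For $S=\{x_o\}$, condition (a) is local lower semicontinuity of the constraint set. The assumption on $z^*$ then excludes only the trivial case in which $x_o$ is feasible for every distribution.

<u>Proof:</u>

Assume (b). Since $\nu\mapsto\int\underline u_\pi\,d\nu$ is weakly lsc, we have $\int g_\nu\,d\pi>p_o$ for $\nu$ near $\mu$. This gives (a).

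Assume (a), and let $U$ be a compact neighbourhood of $S$ which misses $X(z^*)$. Proposition 1 yields $\delta\in(0,1)$ and $\pi$ on $U$ such that $\int u_\pi\,d\nu\ge p_o$ whenever $d_1(\mu,\nu)\le3\delta$. Partition $\mathbb R^s$ into cubes $Q$ of diameter $\delta$, and let $\tau>0$. In the open $\delta$-neighbourhood of $Q$ choose a point $z_Q$ which minimizes $u_\pi$ there up to $\tau$. Then $u_\pi(z_Q)\le\underline u_\pi+\tau$ on $Q$. The measure

$$\nu:=(1-\delta)\sum_Q\mu(Q)\,\delta_{z_Q}+\delta\,\delta_{z^*}$$

satisfies $d_1(\mu,\nu)\le3\delta$. Hence $p_o\le(1-\delta)(\int\underline u_\pi\,d\mu+\tau)$, and (b) follows as $\tau\to0$.

Condition (c) is (b) for point masses. To derive it from (a), let $U$ be as above, let $\mu_t\to\mu$ weakly as $t\downarrow0$, and apply (a) to $(1-t)\mu_t+t\delta_{z^*}$. For small $t$ we obtain $x\in U$ with $\mu_t(X^-(x))>p_o$. It remains to choose $\mu_t$.

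In case (2), obtain $\mu_t$ by adding $t$ to each $\eta_i$. Then $\mu_t(X^-(x))\le\mu(\operatorname{int}X^-(x))$.

If the graph is convex, there are $\bar x$ and $\bar z\in\operatorname{int}X^-(\bar x)$, since otherwise $g_\nu=0$ for every $\nu$ with a density, contrary to (a). Let $\mu_t$ be the image of $\mu$ under $z\mapsto z+t(z-\bar z)$. By convexity, $z+t(z-\bar z)\in X^-(x)$ implies $z\in\operatorname{int}X^-(x_t)$, where $x_t:=(x+t\bar x)/(1+t)$. Since $x_t-x\to0$ uniformly on $U$, we obtain (c).

Finally let $S=\psi(\mu)$. Joint upper semicontinuity of $g$ and compactness of $\operatorname{cl}V$ make $\varphi$ weakly lsc, and (a) makes it usc at $\mu$. Conversely, let $\nu_n\to\mu$ and $\varphi(\nu_n)\to\varphi(\mu)$. Then every cluster point of a sequence $x_n\in\psi(\nu_n)$ belongs to $\psi(\mu)$. This gives (a) and the upper semicontinuity of $\psi$. □

In Example 3 of [14] the graph is convex and $\mu(\operatorname{int}X^-(x))\le p_o$ for all $x$, which accounts for the instability found there. The next example shows that (c) is not necessary in general, even if all values and all pre-images of $X$ are convex.

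<u>Example 4:</u>

Let $X(z):=\{x\in\mathbb R: z(x-z)\ge0\}$, $\mu:=\delta_0$ and $S:=\{0\}$. The set $X^-(x)$ is the interval with endpoints $0$ and $x$, so $\mu(\operatorname{int}X^-(x))=0$ for every $x$. For $\pi=\frac12(\delta_{-t}+\delta_t)$, however, $\underline u_\pi(0)=\frac12$. No $\pi$ does better, since $u_\pi(z)+u_\pi(-z)\le1$ for $z\ne0$. Thus (a) holds exactly when $p_o<\frac12$.

We turn to rates. From now on $X$ has the form (2), and $E,P$ refer to $(\eta,\zeta)\sim\mu$. We use the following hypotheses.

(H1) The function $f$ is Lipschitzian on $\operatorname{cl}V$, and $E|\zeta|<\infty$. For some $\Lambda\ge1$, each $\eta_i$ has a conditional density given $\zeta$ bounded by $\Lambda$, and for $x,x'\in\operatorname{cl}V$

$$|a_i(x,\zeta)-a_i(x,\zeta')|\le\Lambda|\zeta-\zeta'|,\qquad |a_i(x,\zeta)-a_i(x',\zeta)|\le\Lambda(1+|\zeta|)|x-x'|.$$

(H2) The map $p\mapsto C_p(\mu)$ is pseudo-Lipschitzian at $(x_o,p_o)$ for each $x_o\in\psi(\mu)$. That is, $\operatorname{dist}(x,C_{p'}(\mu))\le C|p-p'|$ for $p,p'$ near $p_o$ and $x\in C_p(\mu)$ near $x_o$.

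(H3) We have $|\varphi(\mu,p)-\varphi(\mu)|\ge c|p-p_o|$ for $p$ near $p_o$. Moreover, there is a Borel set $B$ with $P(\zeta\in B)>0$ such that the conditional distribution function of $\eta$ satisfies

$$|F(a(x,\zeta)+te_i\mid\zeta)-F(a(x,\zeta)\mid\zeta)|\ge c|t| \tag{3}$$

for $x\in\operatorname{cl}V$, $\zeta\in B$, $|t|\le1$ and every coordinate vector $e_i$.

Hypothesis (H2) is the regularity condition of [14], Theorem 7. Hypothesis (H3) is needed only for lower estimates. If the conditional density of $\eta$ is positive and jointly continuous, then (3) holds for every bounded $B$.

The compact sets $\{x\in C_{p_o-\alpha}(\mu)\cap\operatorname{cl}V: f(x)\le\varphi(\mu)+\alpha\}$ decrease to $\psi(\mu)$ as $\alpha\downarrow0$. For small $\alpha$ the estimate in (H2) therefore holds uniformly on them, with the nearby point lying in $V$. In particular, (H1) and (H2) give

$$|\varphi(\mu,p)-\varphi(\mu)|\le C|p-p_o|\quad\text{for }p\text{ near }p_o. \tag{4}$$

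To lower the optimal value, a perturbation has to favour only one decision. To raise it by more than $\alpha$, it must make every point of

$$S_\alpha:=\{x\in C_{p_o}(\mu)\cap\operatorname{cl}V:\ f(x)\le\varphi(\mu)+\alpha\}$$

infeasible. We measure the effort as follows. A *flux* is a tuple $w$ of Borel functions $w_i(t,\zeta)\in[0,1]$, $i=1,\dots,r$, which are 1-Lipschitzian in $t\in\mathbb R$. Put

$$\|w\|^q:=E\sum_i\int w_i(t,\zeta)^q\,dt,\qquad w[x]:=E\sum_i w_i(a_i(x,\zeta),\zeta),$$

$$M(\alpha):=\inf\{\|w\|^q:\ w[x]\ge\alpha\text{ for all }x\in S_\alpha\}.$$

Let $M_B(\alpha)$ be the same infimum over fluxes which vanish for $\zeta\notin B$. Apart from the normalization and the restrictions on $w$, this is Fuglede's modulus [7] of the family of boundaries of the sets $X^-(x)$, $x\in S_\alpha$.

By the *trapezoid* of height $y$ over an interval $J$ we mean the function $(y-\operatorname{dist}(t,J))_+$. Every flux satisfies

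$$\sup_t w_i(t,\zeta)^{q+1}\le(q+1)\int w_i(t,\zeta)^q\,dt. \tag{5}$$

Under (H1) we have, for small $\alpha$ and any $B$ of positive probability,

$$c\alpha^{q+1}\le M(\alpha)\le M_B(\alpha)\le C\alpha^q. \tag{6}$$

The first inequality follows from (5) and Jensen's inequality. For the last one use, for $\zeta\in B$, trapezoids of height $\alpha/P(\zeta\in B)$ over intervals of length $C(1+|\zeta|)$ containing $a_1(\operatorname{cl}V,\zeta)$.

The next lemma shows that every perturbation is dominated by a flux of comparable cost and prescribed small slope.

<u>Lemma 5:</u>

Assume (H1). Let $d_q(\mu,\nu)\le\varepsilon$ and $0<\theta\le1$. Then there is a flux $w$, $\theta$-Lipschitzian in $t$, such that $\|w\|^q\le C\varepsilon^q/\theta$ and

$$g_\mu(x)-g_\nu(x)\le\varepsilon^q+\Lambda\,w[x]\qquad(x\in\operatorname{cl}V).$$

<u>Proof:</u>

Let $Z=(\eta,\zeta)$ and $Z'$ form an optimal coupling, and put $D:=(1+\Lambda)\min\{1,|Z-Z'|\}$. Using a regular conditional distribution, define

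$$j_i(t,\zeta):=\Lambda^{-1}P(\eta_i\le t<\eta_i+D\mid\zeta).$$

If $x\in X(Z)\setminus X(Z')$ and $|Z-Z'|<1$, then $\eta_i\le a_i(x,\zeta)<\eta_i+D$ for some $i$. Also $P(|Z-Z'|\ge1)\le\varepsilon^q$. Hence the last inequality of the lemma holds for every flux $w\ge j$. We take

$$w_i(t,\zeta):=\sup_{t'}\,\big(j_i(t',\zeta)-\theta|t-t'|\big).$$

This function is $\theta$-Lipschitzian with values in $[0,1]$. It is Borel because $j_i$ is right-continuous in $t$.

To estimate $\|w\|$, fix $i$ and $\zeta$ and omit them from the notation. The event $\{\eta\le t<\eta+D\}$ has probability $\Lambda j(t)$. At most half of it comes from $\eta>t-j(t)/2$, and on the rest $D>j(t)/2$. Thus

$$(j(t)/2)^q\le E\big[D^{q-1}1_{\{\eta\le t<\eta+D\}}\mid\zeta\big].$$

Integration in $t$ gives $\int j^q\,dt\le2^qE[D^q\mid\zeta]$.

The density bound also gives $j(t-\delta)\ge j(t)-\delta$ for $\delta\ge0$. Suppose that $w(t)>y>0$, and choose $t'$ with $j(t')>y+\theta|t-t'|$. Then $j>y/2$ on $I:=[t'-j(t')/2,\,t']$. The smallest interval containing $I$ and $t$ has length at most $3|I|/\theta$. So the uncentred maximal function of the indicator of $\{j>y/2\}$ is at least $\theta/3$ at $t$. The Hardy–Littlewood inequality yields

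$$|\{w>y\}|\le C\theta^{-1}|\{j>y/2\}|.$$

Consequently $\int w^q\,dt\le C\theta^{-1}\int j^q\,dt$. It remains to take expectations and sum over $i$. □

<u>Theorem 6:</u>

Assume (H1) and (H2). Then for small $\alpha>0$

(i) $\Delta^+\big(c\,M(\alpha)^{1/q}\big)\le C\alpha$.

If (H3) holds as well, then

(ii) $\Delta^+\big(C\,M_B(\alpha)^{1/q}\big)\ge c\alpha$,

(iii) $\Delta^-(\varepsilon)\asymp\Delta^{\rm rob}(\varepsilon)\asymp\varepsilon^{q/(q+1)}$.

If $P(\zeta\in B)=1$, then $M_B=M$. In that case a perturbation of order $M(\alpha)^{1/q}$ is necessary and sufficient to raise the optimal value by an amount of order $\alpha$.

<u>Proof:</u>

(i) Let $d_q(\mu,\nu)\le\varepsilon$ with $\varepsilon^q\le\alpha$, and put $\beta:=(2\Lambda+1)\alpha$. By (H2), each $x\in S_\alpha$ lies within distance $C\alpha$ of a point $x'\in C_{p_o+\beta}(\mu)\cap V$. For a suitable constant $C_1$ these points satisfy $f(x')\le\varphi(\mu)+C_1\alpha$.

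Suppose that $\varphi(\nu)>\varphi(\mu)+C_1\alpha$. Then every such $x'$ is infeasible for $\nu$, so the flux of Lemma 5 satisfies

$$w[x']\ge(\beta-\varepsilon^q)/\Lambda\ge2\alpha.$$

By (H1), $|w[x]-w[x']|\le C\theta\alpha$. Fix $\theta$ so small that this is at most $\alpha$. Then $w[x]\ge\alpha$ on $S_\alpha$, and hence $M(\alpha)\le C_2\varepsilon^q$.

Now take $\varepsilon^q=cM(\alpha)$ with $c<1/C_2$. By (6), $\varepsilon>0$, and $\varepsilon^q\le\alpha$ if $c$ is small enough. The supposition is then impossible, which proves (i).

(ii) Choose $w$ admissible for $M_B(\alpha)$ with $\|w\|^q\le2M_B(\alpha)$. Let $\nu$ be the law of $(\eta',\zeta)$, where $\eta_i':=\eta_i+w_i(\eta_i,\zeta)$. The density bound gives $W_q(\mu,\nu)^q\le CM_B(\alpha)$, and clearly $g_\nu\le g_\mu$.

Let $x\in S_\alpha$, and abbreviate $a_i:=a_i(x,\zeta)$ and $y_i:=w_i(a_i,\zeta)$. If $a_i-y_i/2<\eta_i\le a_i$, then $w_i(\eta_i,\zeta)>y_i/2$, so $\eta_i'>a_i$. Therefore $\eta'\le a$ implies $\eta\le a-\frac12y_ie_i$ for every $i$. By (3),

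$$g_\mu(x)-g_\nu(x)\ge c\,E\max_i y_i\ge c\alpha/r.$$

Let $x\in\operatorname{cl}V$ be feasible for $\nu$. Either $f(x)>\varphi(\mu)+\alpha$, or $x\in S_\alpha$ and hence $g_\mu(x)\ge p_o+c\alpha/r$. By the first part of (H3), both cases give $f(x)\ge\varphi(\mu)+c\alpha$ with a smaller $c$.

(iii) This part uses the familiar device of moving the mass nearest to one fixed boundary (cf. [17],[2],[18]). Let $\nu\in\mathcal U_\varepsilon$, let $Z,Z'$ be an optimal coupling, and let $0<t\le1$. If $|Z-Z'|<t$ and exactly one of $Z,Z'$ lies in $X^-(x)$, then $|\eta_i-a_i(x,\zeta)|\le(1+\Lambda)t$ for some $i$. Hence $|g_\mu-g_\nu|\le(\varepsilon/t)^q+Ct$ on $\operatorname{cl}V$. With $t=\varepsilon^{q/(q+1)}$, both upper estimates follow from (4).

For the lower estimates fix $x\in X_o\cap\operatorname{cl}V$ and define $t$ by $\Lambda t^{q+1}=\varepsilon^q$. Increase $\eta_1$ by $t$ on the event $-t<\eta_1-a_1(x,\zeta)\le0$. The resulting law lies in $\mathcal U_\varepsilon$, and by (3) the probability of $X^-(x)$ falls by at least $ct$. Every robustly feasible $x$ thus belongs to $C_{p_o+ct}(\mu)$.

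Similarly, decreasing $\eta_1$ by $t$ on the event $0<\eta_1-a_1(x,\zeta)\le t$ raises this probability by at least $ct$. Apply this to a minimizer $x$ at level $p_o-ct$. In both cases the first part of (H3) completes the proof. □

We first evaluate $M$ without smoothness assumptions. Suppose that $r=s$, so that $\zeta$ is absent. A *plank* of width $|J|$ is a set $\{x: a_i(x)\in J\}$, where $J$ is an interval and $1\le i\le r$. Let $N(\alpha)$ be the least number of closed planks of width $2\alpha$ which cover $S_\alpha$.

<u>Corollary 7:</u>

Let $r=s$ and assume (H1)–(H3). Then Theorem 6 holds with

$$M_B(\alpha)=M(\alpha)\asymp\alpha^{q+1}N(\alpha).$$

We have $\Delta^+(\varepsilon)=O(\varepsilon)$ if and only if $\psi(\mu)$ cannot be covered by finitely many planks of arbitrarily small total width. If $a$ is linear and the sets $S_\alpha$ are convex, then $M(\alpha)\asymp\alpha^q(\alpha+\omega(\alpha))$, where $\omega(\alpha)$ is the length of the shortest of the intervals $a_i(S_\alpha)$.

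<u>Proof:</u>

Given a covering, let $w_i$ be the maximum of the trapezoids of height $\alpha$ over the intervals belonging to the index $i$. This flux is admissible, and $\|w\|^q\le C\alpha^{q+1}N(\alpha)$ for a smallest covering.

Conversely, let $w$ be admissible with finite norm. Choose a maximal $\alpha$-separated subset of each set $\{w_i\ge\alpha/r\}$. The planks of width $2\alpha$ centred at these points cover $S_\alpha$. For each $i$ the intervals of radius $\alpha/2r$ about the points do not overlap, and $w_i\ge\alpha/2r$ on them. Hence $\|w\|^q\ge c\alpha^{q+1}N(\alpha)$.

Finitely many open planks which cover $\psi(\mu)$ also cover $S_\alpha$ for small $\alpha$. So $\alpha N(\alpha)\to0$ if the total width can be made arbitrarily small, and $\alpha N(\alpha)\ge c$ otherwise. The second assertion now follows from Theorem 6.

In the convex case, $N(\alpha)\le1+\omega(\alpha)/\alpha$ is obvious. Suppose that $\omega(\alpha)>0$, and join a section $S_\alpha\cap\{a_i=t\}$ to a minimizer and a maximizer of $a_i$ on $S_\alpha$. Comparing the volume of these two cones with that of $S_\alpha$, in its affine hull, shows that a plank of width $2\alpha$ contains at most the fraction $2m\alpha/\omega(\alpha)$ of $S_\alpha$. Thus $N(\alpha)\ge\omega(\alpha)/(2m\alpha)$. □

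For random coefficients, balls take the place of planks. Let $H(\alpha)$ be the infimum of the sum of the radii over finite coverings of $S_\alpha$ by balls of radius at least $\alpha$. If $S_\alpha$ is connected, then $H(\alpha)\asymp\alpha+\operatorname{diam}S_\alpha$.

<u>Corollary 8:</u>

Let $q\ge2$ and assume (H1)–(H3). Assume also the transversality condition

$$P(|a_i(x,\zeta)-a_i(x',\zeta)|\le t)\le Ct/|x-x'|$$

for all $i$, all $t>0$ and all $x\ne x'$ in $\operatorname{cl}V$. Then the moduli in Theorem 6 satisfy

$$c\,\alpha^qH(\alpha)/\log(1/\alpha)\le M(\alpha)\le M_B(\alpha)\le C\alpha^qH(\alpha).$$

<u>Proof:</u>

For the upper estimate take, for $\zeta\in B$, the maximum of the trapezoids of height $\alpha/P(\zeta\in B)$ over the intervals spanned by $a_1(\cdot,\zeta)$ on the parts of $S_\alpha$ in the balls of a covering.

For the lower estimate we use Kaufman's energy argument [10]. The dyadic construction in Frostman's lemma ([11], proof of Theorem 8.8), started at scale $\alpha$, gives a probability measure $\pi$ on $S_\alpha$ which assigns mass at most $C\rho/H(\alpha)$ to each ball of radius $\rho\ge\alpha$. Put $\delta:=\alpha/2r$ and

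$$\rho_i(t,\zeta):=(2\delta)^{-1}\pi\{x:|a_i(x,\zeta)-t|\le\delta\}.$$

Take norms with respect to the product of $dt$ and the law of $\zeta$. Then $\|\rho_i\|_1=1$, and transversality gives

$$\|\rho_i\|_2^2\le C\iint\frac{d\pi(x)\,d\pi(x')}{\alpha+|x-x'|}\le\frac{C\log(1/\alpha)}{H(\alpha)}.$$

Let $w$ be admissible. Each $w_i$ differs by at most $\delta$ from its average over an interval of radius $\delta$. Integrating $w[x]\ge\alpha$ against $\pi$ and using Hölder's inequality, we obtain

$$\frac\alpha2\le\sum_i\|w_i\|_q\|\rho_i\|_{q/(q-1)}\le\sum_i\|w_i\|_q\|\rho_i\|_2^{2/q}.$$

This is the required estimate. □

We now consider the smooth case. Let $\psi(\mu)=\{x_o\}$. Suppose that near $x_o$ the set $X_o$ is given by finitely many $C^2$ equations and inequalities, and that $f$ and $G(x):=P(\eta\le a(x,\zeta))$ are $C^2$. Let $T$ be the orthogonal complement of the gradients of the active constraints. We call $x_o$ *nondegenerate* if

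- $G(x_o)=p_o$ and the gradients of the active constraints are linearly independent,
- the multipliers of the active inequalities are positive,
- the Hessian of the Lagrangian is positive definite on $T$.

Then (H2) and the first part of (H3) hold, because $\varphi(\mu,\cdot)$ is differentiable at $p_o$ with the multiplier of the chance constraint as its derivative (see [6], and [14], Lemma 5).

Let $v_i(\zeta)$ be the length of the projection of $\nabla_xa_i(x_o,\zeta)$ onto $T$. It is the speed with which the boundary of $X^-(x)$ can move at $\zeta$ as $x$ moves along $T$. Put $v:=\min_iv_i$. We say that the problem has *index* $k\in[0,\infty)$ if

$$P(v\le\delta)\asymp P(v\le\delta,\ \zeta\in B)\asymp\delta^k\qquad(\delta\downarrow0),$$

and index $\infty$ if $v$ is bounded away from zero.

<u>Theorem 9:</u>

Assume (H1), and (3) for a bounded set $B$ of positive probability. Let $x_o$ be nondegenerate, let the first order Taylor remainder of each $a_i(\cdot,\zeta)$ at $x_o$ be at most $C(1+|\zeta|)|x-x_o|^2$, and let the problem have index $k$. Put $\kappa:=\min\{k,1/(q-1)\}$. Then

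$$\Delta^+(\varepsilon)\asymp\varepsilon^\gamma,\qquad\gamma=\frac{2q(\kappa+1)}{2(\kappa+1)+q(\kappa+2)},$$

where $\gamma=2/3$ if $\kappa=\infty$. The only exception is the case $k=1/(q-1)<\infty$, in which

$$\Delta^+(\varepsilon)\asymp\big(\varepsilon^q\log^{q-1}(1/\varepsilon)\big)^{2/(2q+1)}.$$

<u>Proof:</u>

We first describe $S_\alpha$. The second order condition gives $|x-x_o|\le C\sqrt\alpha$ on $S_\alpha$, so the Lagrangian varies there by at most $C\alpha$. Since the multipliers are positive, every active constraint has slack at most $C\alpha$. Hence $\operatorname{dist}(x-x_o,T)\le C\alpha$, and

$$|a_i(x,\zeta)-a_i(x_o,\zeta)|\le C(\sqrt\alpha\,v_i(\zeta)+\alpha)\qquad(x\in S_\alpha,\ \zeta\in B). \tag{7}$$

In the other direction, the manifold of the active constraints has a parametrization $x(h)=x_o+h+O(|h|^2)$, $h\in T$, and $f(x(h))=\varphi(\mu)+O(|h|^2)$. So $x(h)\in S_\alpha$ for $|h|\le\theta\sqrt\alpha$ if $\theta$ is a small constant.

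For $\tau>0$ let $y_\tau(v):=\min\{1,(\tau/v)^{1/(q-1)}\}$. For $q=1$ this means the indicator of $v\le\tau$. Put $\sigma(\tau):=E\sum_iy_\tau(v_i)$, and let $\sigma_B(\tau)$ be the same expectation restricted to $\zeta\in B$.

Let $w$ be admissible for $M(\alpha)$. Denote by $\bar w_i(\zeta)$ the average of

$$w_i\big(a_i(x_o,\zeta)+\langle\nabla_xa_i(x_o,\zeta),h\rangle,\ \zeta\big)$$

over the ball $|h|\le\theta\sqrt\alpha$ in $T$. Linearization changes $w[x(h)]$ by at most $C\theta^2\alpha$. For a small fixed $\theta$ we therefore have $E\sum_i\bar w_i\ge\alpha/2$.

Put $I_i:=\int w_i^q\,dt$. When $v_i>0$, the scalar product above has a density bounded by $C/(\sqrt\alpha\,v_i)$. So (5) and Jensen's inequality give

$$\bar w_i^{\,q+1}\le C_3I_i,\qquad\sqrt\alpha\,v_i\,\bar w_i^{\,q}\le C_3I_i.$$

Let $L>0$ and $\tau:=L/\sqrt\alpha$. If $C_3I_i<L^q\bar w_i$, these inequalities imply $\bar w_i\le Ly_\tau(v_i)$. Otherwise $\bar w_i\le C_3I_i/L^q$. Summing and taking expectations yields

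$$\alpha/2\le C_3L^{-q}M(\alpha)+L\,\sigma(L/\sqrt\alpha)\qquad(L>0). \tag{8}$$

Next let $\alpha\le L\le1$. For $\zeta\in B$ let $w_i$ be the trapezoid of height $Y_i:=Ly_\tau(v_i)$ over the interval about $a_i(x_o,\zeta)$ given by (7). Then $w[x]=L\sigma_B(\tau)$ on $S_\alpha$, and

$$\int w_i^q\,dt\le CY_i^q(\sqrt\alpha\,v_i+\alpha+Y_i)\le CL^qY_i.$$

It follows that

$$M_B(\alpha)\le CL^{q+1}\sigma_B(L/\sqrt\alpha)\quad\text{whenever }L\,\sigma_B(L/\sqrt\alpha)\ge\alpha. \tag{9}$$

Suppose that $\kappa<\infty$. We have

$$\sigma(\tau)=\sum_i\int_0^1P(v_i\le\tau u^{1-q})\,du,$$

and likewise for $\sigma_B$. By the definition of the index, and since the $v_i$ are bounded on $B$, both functions have order $\tau^\kappa$. In the exceptional case both have order $\tau^\kappa\log(1/\tau)$.

Define $\ell$ by $\ell^{\kappa+1}=\alpha^{1+\kappa/2}$, dividing the right side by $\log(1/\alpha)$ in the exceptional case. Then $\alpha\le\ell=o(\sqrt\alpha)$. Take for $L$ a small fixed multiple of $\ell$ in (8) and a large one in (9). This gives

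$$M(\alpha)\asymp M_B(\alpha)\asymp\alpha\,\ell^q.$$

If $\kappa=\infty$, then $q=1$ and $\sigma$ vanishes near zero. So (8) with $L=c\sqrt\alpha$ gives $M(\alpha)\ge c\alpha^{3/2}$. Trapezoids of height $\alpha/P(\zeta\in B)$ over the intervals (7) give $M_B(\alpha)\le C\alpha^{3/2}$.

In all cases the assertion follows from Theorem 6 by solving $\varepsilon^q\asymp M(\alpha)$ for $\alpha$. □

Finally we compute the index for the two particular models mentioned in [14].

<u>Corollary 10:</u>

Let $\mu$ be normal with nonsingular covariance matrix $\Gamma$. Let $x_o$ be a nondegenerate local solution, and let $V$ be a sufficiently small ball about it. Then Theorem 9 and Theorem 6 (iii) apply in the following cases.

(i) $X(z)=\{x\in X_o: Ax\ge z\}$. If no row of $A$ is orthogonal to $T$, then $k=\infty$ and $\Delta^+(\varepsilon)\asymp\varepsilon^{2q/(2q+1)}$. Otherwise $k=0$ and $\Delta^+(\varepsilon)\asymp\varepsilon^{q/(q+1)}$.

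(ii) $X(z)=\{x\in X_o:\langle z,x\rangle\ge b\}$ with $b\ne0$. Here $k=\dim T$, the number of variables minus the number of active constraints. In particular, for $q=1$,

$$\Delta^+(\varepsilon)\asymp\varepsilon^{(2k+2)/(3k+4)},\qquad\Delta^-(\varepsilon)\asymp\Delta^{\rm rob}(\varepsilon)\asymp\varepsilon^{1/2}.$$

<u>Proof:</u>

In (i) we have $r=s$, the hypotheses are immediate, and the $v_i$ are constants.

In (ii), $x_o\ne0$ because $G(x_o)\in(0,1)$. Put

$$n:=\Gamma x_o/\langle x_o,\Gamma x_o\rangle,\qquad\eta:=-\langle z,x_o\rangle,\qquad\zeta:=z+\eta n.$$

Then $\eta$ and $\zeta$ are independent and have nonsingular normal laws on $\mathbb R$ and $x_o^\perp$. This substitution changes the distances only by bounded factors. Near $x_o$ the constraint reads

$$\eta\le a(x,\zeta):=(\langle\zeta,x\rangle-b)/\langle n,x\rangle.$$

Thus (H1), the Taylor estimate and (3) hold, with $B$ a ball about $E\zeta$.

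We have $a(x_o,\zeta)=-b$ and $\nabla_xa(x_o,\zeta)=\zeta+bn$. Hence $\nabla G(x_o)$ is a positive multiple of $E\zeta+bn$, and this vector is orthogonal to $T$. Its scalar product with $x_o$ is $b\ne0$. So $x_o\notin T$, and the orthogonal projection maps $x_o^\perp$ onto $T$. The projection of $\zeta+bn$ is therefore a centred nonsingular normal vector in $T$. This gives $k=\dim T$. □

Under the hypotheses of Theorem 9 we have $\gamma>q/(q+1)$ whenever $k>0$, and then $\Delta^+(\varepsilon)/\Delta^{\rm rob}(\varepsilon)\to0$. The estimate obtained through the discrepancy of [14] is thus sharp for a fall of the optimal value, but it is sharp for a rise only when $k=0$.
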